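# Sharpness-Aware Muon at Any Radius: Stationarity for the Worst-Case Loss with Optimal Radius Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware versions of Muon are motivated by the largest loss in a ball of radius $\rho$. Their convergence theory, however, concerns the ordinary loss. Zhai, Yan and Zhang prove an $\mathcal O(T^{-1/4})$ rate at radius $T^{-3/4}$, and transferring such results to the worst-case loss costs an error $L\rho$, where $L$ is the smoothness constant. Under the same assumptions, we give a method that controls both losses at every radius. With $\mathcal O(T)$ stochastic gradients, it returns a point whose gradient norm is $\mathcal O(T^{-1/3})$, with no error floor, and whose stationarity error for the exact worst-case loss is
$$
\mathcal O\Big(T^{-1/3}+\sqrt{L\rho(\sigma+L\rho)}\;T^{-1/4}+\rho\sqrt{L\kappa}\Big).
$$
Here $\sigma$ is the noise level and $\kappa\le L$ measures the variation of curvature at scale $\rho$. The method does not know $\kappa$ and never solves the inner maximization. We prove that no algorithm can improve either radius-dependent term when $L\rho\lesssim\sigma$ and the dimension is at least logarithmic in $T$. For Lipschitz Hessians, the largest radii compatible with the rates $T^{-1/4}$ and $T^{-1/3}$ are therefore of order $T^{-1/6}$ and $T^{-2/9}$.

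## 1 Introduction

An optimizer can use geometry in choosing its steps and in choosing its objective. Muon [3] does the first by orthogonalizing a matrix-valued momentum. Sharpness-Aware Minimization (SAM) [2] does the second by replacing the loss $f$ with
$$
F_\rho(W):=\max_{\|\delta\|_F\le\rho}f(W+\delta).
$$
Zhai, Yan and Zhang [1] combine these ideas in MuSAM and MoMuSAM. Their main convergence theorems bound the average of $\mathbb E\|\nabla f(W_t)\|_*$ by $\mathcal O(T^{-1/4})$ when $\rho=T^{-3/4}$.

Other work relaxes parts of this statement. Geetika et al. [4] allow arbitrary perturbation directions, at the price of an error floor that is linear in $\rho$ for smooth losses. Without perturbations, variance reduction gives Muon the rate $T^{-1/3}$ [7]. All of these bounds concern $\nabla f$. Subgradients of $F_\rho$ can differ from $\nabla f$ by $L\rho$, so the best consequence for $F_\rho$ is $\mathcal O(T^{-1/3}+L\rho)$. At that accuracy the two objectives cannot be told apart. This leaves the following question.

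> **How accurately can stochastic gradients locate a stationary point of the worst-case loss itself, and how large can the radius be before the rate deteriorates?**

We answer it with ChainMuSAM, which follows a Muon phase with a local refinement, and with matching lower bounds.

The refinement rests on one observation. Near a stationary point of $f$, the inner maximization strongly amplifies only the gradient components along directions of large positive curvature. These components must be removed to high precision, while the others can stay. We express their removal as a chain of linear equations between perturbations, all lying in the ball of radius $\rho$. The chain is solved with two stochastic gradients per step and without computing an eigenvector.

Our contributions are as follows.

- **Convergence at every radius.** Under the assumptions of [1], Theorem 4.1 bounds the stationarity errors of $f$ and $F_\rho$ at one output point. The floor $L\rho$ is replaced by $\rho\sqrt{L\kappa}$, which is $\mathcal O(\rho^{3/2})$ for Lipschitz Hessians and zero for quadratics.
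- **Optimal radius dependence.** Theorem 4.2 shows that the term $\sqrt{L\rho\sigma}\,T^{-1/4}$ is statistically necessary. It also shows that going below order $\rho\sqrt{L\kappa}$ takes exponentially many queries in the dimension.
- **A separation from MoMuSAM.** On a noiseless quadratic, MoMuSAM has average error at least $L\rho/12$ for every learning rate and momentum (Proposition 4.4). Our error on that problem tends to zero.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $f(W)=\mathbb E_\xi[\ell(W;\xi)]$ for $W\in\mathbb R^{m\times n}$. By transposing if necessary, take $m\ge n$, and put $r=n$. We treat a minibatch as one sample, so batch size $B$ replaces $\sigma$ by $\sigma/\sqrt B$.

**Notation.** An unmarked norm is the Frobenius norm. The spectral and nuclear norms satisfy $\|X\|_{\rm op}\le\|X\|\le\|X\|_*\le\sqrt r\|X\|$. We write $\mathbb B=\{x:\|x\|\le\rho\}$. The symbol $\lesssim$ hides absolute constants only.

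We use the three assumptions of [1].

**Assumption 2.1 (Finite initial gap).** For some $\Delta>0$, $f(W_0)-\inf f\le\Delta$.

**Assumption 2.2 (Sample-wise smoothness).** Almost surely, $\ell(\cdot;\xi)$ is differentiable and $\|\nabla\ell(X;\xi)-\nabla\ell(Y;\xi)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

**Assumption 2.3 (Stochastic gradients).** Samples are independent. For every $X$, we have $\mathbb E\nabla\ell(X;\xi)=\nabla f(X)$ and $\mathbb E\|\nabla\ell(X;\xi)-\nabla f(X)\|^2\le\sigma^2$.

The population gradient inherits the Lipschitz bound. The function $F_\rho$ is generally nonsmooth, and by the Danskin–Clarke formula [10] its Clarke subdifferential is
$$
\partial F_\rho(Y)=\operatorname{conv}\{\nabla f(Y+\delta):\delta\in\mathbb B,\ f(Y+\delta)=F_\rho(Y)\}.\tag{1}
$$
As is usual for weakly convex functions [11], we ask for a point close to one with a small subgradient.

**Definition 2.4 (Sharpness-aware stationarity).**
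$$
s_\rho(W):=\inf\big\{L\|Y-W\|_{\rm op}+\|G\|_*:\ Y\in\mathbb R^{m\times n},\ G\in\partial F_\rho(Y)\big\}.
$$

This quantity vanishes exactly at the Clarke stationary points of $F_\rho$. Smoothness and (1) give
$$
\big|s_\rho(W)-\|\nabla f(W)\|_*\big|\le L\rho.\tag{2}
$$
In particular, $s_0$ is the criterion used in [1].

**Definition 2.5 (Curvature variation).** A number $\kappa\in[0,L]$ is *admissible at radius $\rho$* if, for every $X$, there is a self-adjoint linear map $H$ on $\mathbb R^{m\times n}$ such that
$$
\|\nabla f(X+x)-\nabla f(X)-Hx\|_*\le2\kappa\rho\qquad\text{whenever }\|x\|\le2\rho.\tag{3}
$$

This adds no assumption, because $\kappa=L$ is admissible with $H=0$. For quadratic $f$, we can take $\kappa=0$. We call the Hessian $L_2$-Lipschitz if $\|(\nabla^2f(X)-\nabla^2f(Y))x\|_*\le L_2\|X-Y\|\|x\|$. In that case Taylor's formula allows $\kappa=\min\{L,L_2\rho\}$.

### 2.2 Momentum Orthogonalization

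For a momentum matrix with singular value decomposition $M=U\Sigma V^\top$, Muon steps along $UV^\top$. We use the clipped form (see, for example, [12])
$$
\operatorname{Clip}_\theta(M):=U\min\{\Sigma/\theta,I\}V^\top
=\arg\max_{\|O\|_{\rm op}\le1}\Big\{\langle M,O\rangle-\frac\theta2\|O\|^2\Big\}.\tag{4}
$$
It agrees with Muon on singular values above $\theta$. Damping the smaller ones gives a dimension-free bound on the Frobenius norm of the gradient, which the refinement needs.

## 3 Algorithm Design

### 3.1 A Muon Phase for the Ordinary Loss

The first phase uses known components to reach a point with a small gradient. A switch $c\in\{0,1\}$ selects ordinary momentum or the variance-reduced momentum of [7, 8].

**Algorithm 1 (Muon phase).** The inputs are $W_0,T,\eta,\theta,c$ and $\alpha=1-\mu\in(0,1]$.

1. Set $W_{-1}=W_0$. Let $M_0$ be the mean of $T$ stochastic gradients at $W_0$.
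2. For $t=1,\dots,T$, draw $\xi_t$ and set
$$
\begin{aligned}
M_t&=\mu M_{t-1}+\alpha\nabla\ell(W_{t-1}+\delta_t;\xi_t)
+c\mu\big[\nabla\ell(W_{t-1};\xi_t)-\nabla\ell(W_{t-2};\xi_t)\big],\\
W_t&=W_{t-1}-\eta\operatorname{Clip}_\theta(M_t).
\end{aligned}
$$
3. Return $Z$, chosen uniformly from $W_0,\dots,W_{T-1}$.

The perturbation $\delta_t$ is optional. It may be zero, or it may follow the MuSAM or MoMuSAM rule (normalized stochastic gradient or normalized momentum) with norm at most $\theta/L$. The target radius $\rho$ enters only in the second phase.

**Why a small gradient is insufficient.** For the scalar loss $f(x)=\lambda x^2/2$, we have $F_\rho(x)=\lambda(|x|+\rho)^2/2$, and hence $s_\rho(x)\ge\min\{L|x|,\lambda\rho\}$. Given $\varepsilon\le L\rho$, take $\lambda=\sqrt{L\varepsilon/\rho}$ and $x=\varepsilon/\lambda$. The gradient is $\varepsilon$, but $s_\rho(x)\ge\sqrt{L\rho\varepsilon}$. At a fixed radius, a gradient bound of $T^{-1/3}$ therefore certifies at best $T^{-1/6}$, even for quadratics.

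### 3.2 A Perturbation-Chain Refinement: ChainMuSAM

**Core idea.** Let $\hat g$ estimate $\nabla f(Z)$, let $H$ satisfy (3) at $Z$, and set $\gamma=\|\hat g\|/\rho$. For a sequence $x=(x_0,x_1,\dots)$ in $\mathbb B$, define the residuals
$$
R_j(x)=\mathbf 1_{j=0}\,\hat g+Hx_j-\gamma x_{j+1},\qquad
\Phi(x)=\sum_{j\ge0}4^{-j}\|R_j(x)\|.\tag{5}
$$
If all residuals vanish, the model gradient at $Z+x_0$ is $\gamma x_1$. Each later link multiplies by $H/\gamma$. Since the chain stays bounded, $x_1$ can have no component along an eigenvalue larger than $\gamma$.

**Update rule.** The difference $D(x;\xi):=\nabla\ell(Z+x;\xi)-\hat g$ estimates $Hx$. We introduce a dual perturbation $y_j\in\mathbb B$ for each link and run stochastic descent–ascent, sampling links in proportion to their weights in $\Phi$.

Each block keeps its own step size. An *adaptive step* of a block $z$ along $G^t$ replaces $z$ by the projection onto $\mathbb B$ of
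$$
z+\rho\,G^t\Big/\Big(\sum_{s\le t}\|G^s\|^2\Big)^{1/2},
$$
and does nothing if $G^t=0$.

**Algorithm 2 (ChainMuSAM).**

1. Obtain $Z$ from Algorithm 1. Let $\hat g$ be the mean of $T$ fresh stochastic gradients at $Z$. Set $\gamma=\|\hat g\|/\rho$ and $x_j^1=y_j^1=0$ for all $j\ge0$.
2. For $t=1,\dots,T$, draw fresh samples $\xi,\xi'$ and an independent index $J$ with $\Pr(J=j)=\pi_j:=\frac34 4^{-j}$. Set
$$
P_J^t=\mathbf 1_{J=0}\,\hat g+D(x_J^t;\xi)-\gamma x_{J+1}^t,\qquad
Q_J^t=D(y_J^t;\xi'),\qquad Q_{J+1}^t=-\gamma y_J^t.
$$
All other $P_j^t,Q_j^t$ are zero. Move each $x_j$ along $-Q_j^t$ and each $y_j$ along $P_j^t$ by an adaptive step.
3. Put $\bar x=T^{-1}\sum_{t=1}^Tx^t$. Let $\hat g'$ be the mean of $T$ fresh stochastic gradients at $Z+\bar x_0$.
4. Return $\widehat W=Z+\bar x_0$ if $\|\hat g'\|\le2\|\hat g\|$, and $\widehat W=Z$ otherwise.

**Practical considerations.** The two phases use at most $8T$ stochastic gradients. Only $\mathcal O(\log T)$ blocks are ever touched, in expectation. The refinement needs no parameters besides $\rho$ and $T$. With $c=0$ and zero or momentum-guided $\delta_t$, every sample is queried once, as in MoMuSAM.

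*Table 1. Orders of the guarantees for $L\rho\lesssim\sigma$. The two bounds on $s_\rho$ from earlier work follow through (2).*

| Method | Radius | Gradient norm | $s_\rho$ |
|---|---|---|---|
| MuSAM, MoMuSAM [1] | $T^{-3/4}$ | $T^{-1/4}$ | $T^{-1/4}$ |
| Variance-reduced Muon [7] | any | $T^{-1/3}$ | $T^{-1/3}+L\rho$ |
| ChainMuSAM, $c=1$ | any | $T^{-1/3}$ | $T^{-1/3}+\min\{L\rho,\sqrt{L\rho\sigma}\,T^{-1/4}\}+\rho\sqrt{L\kappa}$ |

## 4 Theoretical Analysis

We first state the upper bound and then show that its dependence on the radius is optimal. The proofs are in Appendix B. Define
$$
\varepsilon_T:=\Big(\frac{\Delta L\sigma^{2-c}}T\Big)^{1/(4-c)}+\frac{\sqrt{\Delta L}+\sigma}{\sqrt T}.
$$
This is $\mathcal O(T^{-1/4})$ for $c=0$ and $\mathcal O(T^{-1/3})$ for $c=1$.

**Theorem 4.1 (Convergence of ChainMuSAM).** *Under Assumptions 2.1–2.3, run ChainMuSAM with any $\rho>0$ and $T\ge1$, and with*
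$$
\theta=\varepsilon_T,\qquad\alpha=\min\{1,\varepsilon_T^2/\sigma^2\},\qquad\eta=\varepsilon_T\,\alpha^{1-c/2}/L,
$$
*where $\alpha=1$ if $\sigma=0$. Then, for every admissible $\kappa$,*
$$
\mathbb E\|\nabla f(\widehat W)\|_*\lesssim\sqrt r\,\varepsilon_T,\tag{6}
$$
$$
\mathbb E\,s_\rho(\widehat W)\lesssim\sqrt r\,\varepsilon_T
+\min\Big\{L\rho,\frac{\sqrt{L\rho(\sigma+L\rho)}}{T^{1/4}}\Big\}
+\rho\sqrt{L\kappa}.\tag{7}
$$

In the lower bounds, an algorithm may be randomized and adaptive. A query returns the value and gradient of a fresh or previously drawn sample loss at any point. We take $W_0=0$.

**Theorem 4.2 (Both radius-dependent terms are necessary).** *Fix $L,\rho>0$ and an algorithm that makes at most $N\ge1$ queries and returns $\widehat W$.*

**(i) Statistical term.** *For every $\sigma>0$, there is a convex quadratic instance satisfying Assumptions 2.2 and 2.3, with initial gap at most $\rho\sigma/(4\sqrt N)$, on which*
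$$
\mathbb E\,s_\rho(\widehat W)\ge\tfrac16\min\{L\rho,\sqrt{L\rho\sigma}\,N^{-1/4}\}.
$$

**(ii) Computational term.** *Let $\kappa\in(0,L]$ and $m\ge50\log(2N+2)$. There is a noiseless instance satisfying Assumption 2.2, with a $(\kappa/\rho)$-Lipschitz Hessian and with $W_0$ a global minimizer of $f$, on which*
$$
\mathbb E\,s_\rho(\widehat W)\ge c_0\,\rho\sqrt{L\kappa}.
$$
*Here $c_0>0$ is absolute, and $\kappa$ is admissible for this instance.*

For $L\rho\lesssim\sigma$, these bounds match the last two terms of (7) up to absolute constants. Substituting the values of $\kappa$ from Section 2.1 into both theorems gives the following thresholds.

**Corollary 4.3 (Largest possible radii).** *Fix positive $L,L_2,\sigma,\Delta$ and $r$. ChainMuSAM attains the stated rate for both $\mathbb E\|\nabla f(\widehat W)\|_*$ and $\mathbb E s_\rho(\widehat W)$ at the following radii. No algorithm with $\mathcal O(T)$ queries attains that rate for $s_\rho$, uniformly over the class and over $m$, at a radius of larger order.*

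| Class of losses | Rate $T^{-1/4}$ ($c=0$) | Rate $T^{-1/3}$ ($c=1$) |
|---|---|---|
| Assumptions 2.1–2.3 only | $\rho=\mathcal O(T^{-1/4})$ | $\rho=\mathcal O(T^{-1/3})$ |
| $L_2$-Lipschitz Hessian | $\rho=\mathcal O(T^{-1/6})$ | $\rho=\mathcal O(T^{-2/9})$ |
| Quadratic $f$ | $\rho=\mathcal O(1)$ | $\rho=\mathcal O(T^{-1/6})$ |

The rates in the first row also follow from known Muon bounds and (2), so only their optimality is new. The other two rows lie beyond what (2) can give.

A better analysis of the iterates of MoMuSAM could not yield (7).

**Proposition 4.4 (Error floor of MoMuSAM).** *Let $m=n=1$, $\ell(x;\xi)=Lx^2/2$ and $W_0=\rho$. For all $\eta>0$, $\mu\in[0,1)$ and $T\ge1$, MoMuSAM with radius $\rho$ satisfies*
$$
\frac1T\sum_{t=0}^{T-1}s_\rho(W_t)=\frac1T\sum_{t=0}^{T-1}|f'(W_t)|\ge\frac{L\rho}{12}.
$$

**Remark 4.5 (Perturbed points).** By (6), $\mathbb E\sup_{\delta\in\mathbb B}\|\nabla f(\widehat W+\delta)\|_*\lesssim\sqrt r\,\varepsilon_T+L\rho$. Thus our output also has the perturbed-point guarantee of [1] for radii up to $\varepsilon_T/L$. The term $L\rho$ is unavoidable here, since $f(x)=Lx^2/2$ has $|f'(x)|+|f'(x\pm\rho)|\ge L\rho$ everywhere.

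**Remark 4.6 (Scope).** The optimality claims concern the radius-dependent terms. The exponents in (6) are known [7, 9]. The factor $\sqrt r$ is the same as in [1], although tuned Muon has a smaller power of $r$ when only $\nabla f$ is to be controlled. Finally, (7) is a stationarity guarantee and does not assert that the flattest minimizer is selected.

## 5 Conclusion

We extended the convergence theory of sharpness-aware Muon to every radius and to the exact worst-case loss. The radius has a statistical cost of order $\min\{L\rho,\sqrt{L\rho\sigma}\,T^{-1/4}\}$ and a computational cost of order $\rho\sqrt{L\kappa}$. For $L\rho\lesssim\sigma$, one method attains both without logarithmic or dimension factors. The best power of $r$ in the first term of (7) remains open, as does the exact rate when $\sigma\ll L\rho$. We have not evaluated the method experimentally.

## Appendix A. Related Works

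**Muon and its sharpness-aware variants.** Our setting and assumptions come from [1]. Spectral perturbations for Muon are studied empirically in [13], and [4] analyzes general perturbations under heavy-tailed noise. Error floors for SAM at a constant radius appear in [5, 6], and Proposition 4.4 is a counterpart for MoMuSAM. Algorithm 1 combines spectral clipping [12] with the momentum-tracking arguments of [7, 8, 14]. We claim no novelty for that phase.

**The exact worst-case loss.** Lewis and Pang [15] study $F_\rho$ under the name robust regularization. The closest algorithmic result is that of Jin, Netrapalli and Jordan [16]. Given an oracle that solves the inner maximization globally to accuracy $\zeta$, they reach near-stationarity up to a floor of order $\sqrt{L\zeta}$. Our floor has this form with $\zeta=\kappa\rho^2$, but we obtain it from stochastic gradients alone and prove it necessary. Smoothing methods such as [17] address general nonconvex–nonconcave problems.

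**Tools.** The pair of maximizers in Lemma B.2 comes from the classical hard case of the trust-region problem [18]. Lemma B.4 uses stochastic saddle-point approximation [19] with adaptive steps [20]. The lower bounds use Le Cam's two-point method and the standard device of hiding a random direction, as in [21]. To our knowledge, the perturbation chain, the bound (7) and Theorem 4.2 are new.

## Appendix B. Proof

### B.1 Useful lemmas

We repeatedly use the following consequence of smoothness:
$$
|f(X+y)-f(X)-\langle\nabla f(X),y\rangle|\le\tfrac L2\|y\|_{\rm op}^2.\tag{8}
$$

**Lemma B.1 (Muon phase).** *With the parameters of Theorem 4.1, $\mathbb E\|\nabla f(Z)\|\le19\varepsilon_T$.*

*Proof.* Let $g_t=\nabla f(W_{t-1})$ and $C_t=M_t-g_t$ for $t\ge0$. Then
$$
C_t=\mu C_{t-1}+\alpha z_t+\alpha b_t+\mu u_t,
$$
where
$$
\begin{aligned}
z_t&=\nabla\ell(W_{t-1};\xi_t)-g_t,\\
b_t&=\nabla\ell(W_{t-1}+\delta_t;\xi_t)-\nabla\ell(W_{t-1};\xi_t),\\
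u_t&=c\big[\nabla\ell(W_{t-1};\xi_t)-\nabla\ell(W_{t-2};\xi_t)\big]-(g_t-g_{t-1}).
\end{aligned}
$$
The $z_t$ are martingale differences with second moment at most $\sigma^2$, and $\|b_t\|\le\theta$. If $c=0$, then $\|u_t\|\le L\eta$. If $c=1$, the $u_t$ are martingale differences with second moment at most $L^2\eta^2$.

Unroll the recursion and use $\sum_k\mu^{2k}\le\sum_k\mu^k=1/\alpha$. Minkowski's inequality gives
$$
(\mathbb E\|C_t\|^2)^{1/2}\le\frac\sigma{\sqrt T}+\sigma\sqrt\alpha+\theta+L\eta\,\alpha^{c/2-1}\le4\varepsilon_T.
$$

Let $O_t=\operatorname{Clip}_\theta(M_t)$. Comparing with $g_t/\|g_t\|$ in (4), or with zero if $g_t=0$, yields
$$
\langle M_t,O_t\rangle-\tfrac\theta2\|O_t\|^2\ge\|g_t\|-\|C_t\|-\tfrac\theta2.
$$
By Young's inequality, $\langle C_t,O_t\rangle\le\frac\theta2\|O_t\|^2+\frac1{2\theta}\|C_t\|^2$ and $\|C_t\|\le\frac\theta2+\frac1{2\theta}\|C_t\|^2$. Hence
$$
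\langle g_t,O_t\rangle\ge\|g_t\|-\theta-\|C_t\|^2/\theta.
$$
Applying (8) to each step and summing gives
$$
\mathbb E\|\nabla f(Z)\|\le\frac\Delta{\eta T}+\frac{L\eta}2+\theta+\frac{16\varepsilon_T^2}\theta.
$$
Finally, $L\eta\le\varepsilon_T$, and the definition of $\varepsilon_T$ gives
$$
\frac\Delta{\eta T}=\frac{\Delta L}{\varepsilon_TT}\max\{1,(\sigma/\varepsilon_T)^{2-c}\}\le\varepsilon_T.\qquad\square
$$

For the next two lemmas, fix $Z$, a map $H$ satisfying (3) at $Z$, and $\gamma\ge0$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalues larger than $4\gamma$.

**Lemma B.2 (Stationarity certificate).** *Suppose that $\|W-Z\|\le\rho$, and that $v$ satisfies $\Pi v=0$, $\|v\|\le\gamma\rho$ and $\|\nabla f(W)-v\|\le\tau$. Then*
$$
s_\rho(W)\le\|\nabla f(W)\|_*+7\sqrt r\,\gamma\rho+6\sqrt{L\rho\tau}+16\rho\sqrt{L\kappa}.
$$

*Proof.* **Step 1: a quadratic model.** Apply (3) to the displacements $W-Z+x$ and $W-Z$. This gives
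$$
\|\nabla f(W+x)-\nabla f(W)-Hx\|_*\le4\kappa\rho\qquad(x\in\mathbb B).\tag{9}
$$
Set $q(x)=\langle v,x\rangle+\frac12\langle x,Hx\rangle$. Integration along a segment gives
$$
|f(W+x)-f(W)-q(x)|\le\omega:=\rho\tau+4\kappa\rho^2\qquad(x\in\mathbb B).\tag{10}
$$

**Step 2: two maximizers whose gradients nearly cancel.** We claim that $q$ has maximizers $\delta_+,\delta_-$ on $\mathbb B$, possibly equal, whose midpoint $\delta_0$ satisfies
$$
\|v+H\delta_0\|\le6\gamma\rho.\tag{11}
$$
Let $\lambda$ be the largest eigenvalue of $H$.

If $\lambda\le5\gamma$, take $\delta_+=\delta_-=\delta_0$ to be any maximizer. Either $\nabla q(\delta_0)=0$, or $\|\delta_0\|=\rho$ and $\nabla q(\delta_0)$ is a positive multiple of $\delta_0$. In the latter case,
$$
\rho\|\nabla q(\delta_0)\|=\langle v,\delta_0\rangle+\langle\delta_0,H\delta_0\rangle\le6\gamma\rho^2.
$$

If $\lambda>5\gamma$, let $\delta_0\in\ker\Pi$ solve $(\lambda I-H)\delta_0=v$. Then $\|\delta_0\|\le\gamma\rho/(\lambda-4\gamma)\le\rho$. A unit eigenvector $u$ for $\lambda$ is orthogonal to $\delta_0$, so the points
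$$
\delta_\pm=\delta_0\pm(\rho^2-\|\delta_0\|^2)^{1/2}u
$$
have norm $\rho$. Both are critical points, and hence global maximizers, of the concave function $q(x)-\frac\lambda2\|x\|^2$. They also maximize $\frac\lambda2\|x\|^2$ on $\mathbb B$, so they maximize $q$ on $\mathbb B$. Moreover, $\|v+H\delta_0\|=\lambda\|\delta_0\|\le5\gamma\rho$. This proves (11).

**Step 3: a subgradient of $F_\rho$.** Put $\bar G=\frac12[\nabla f(W+\delta_+)+\nabla f(W+\delta_-)]$. By (11), $\|H\delta_0\|\le7\gamma\rho$, so (9) gives
$$
\|\bar G\|_*\le\|\nabla f(W)\|_*+7\sqrt r\,\gamma\rho+4\kappa\rho.
$$
By (10), $f(W+\delta_\pm)\ge F_\rho(W)-2\omega$. Apply (8) at these two points and average. For every $y$,
$$
F_\rho(W+y)\ge F_\rho(W)-2\omega+\langle\bar G,y\rangle-\tfrac L2\|y\|_{\rm op}^2.
$$
The continuous function $y\mapsto F_\rho(W+y)-\langle\bar G,y\rangle+L\|y\|_{\rm op}^2$ is therefore coercive and has a minimizer $y^\star$. Comparison with $y=0$ gives $\frac L2\|y^\star\|_{\rm op}^2\le2\omega$.

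Subgradients of $\|\cdot\|_{\rm op}^2$ at $y^\star$ have nuclear norm $2\|y^\star\|_{\rm op}$. The Clarke sum rule thus supplies $G\in\partial F_\rho(W+y^\star)$ with $\|G-\bar G\|_*\le2L\|y^\star\|_{\rm op}$. Consequently,
$$
s_\rho(W)\le\|\bar G\|_*+3L\|y^\star\|_{\rm op}\le\|\bar G\|_*+6\sqrt{L\omega}.
$$
Substituting $\omega$ and using $\kappa\le\sqrt{L\kappa}$ finishes the proof. $\square$

**Lemma B.3 (Perturbation chain).** *Let $\gamma=\|\hat g\|/\rho$, and define $R_j,\Phi$ by (5).*

*(i) There is a sequence $x^\star$ in $\mathbb B$ with $R_j(x^\star)=0$ for all $j$.*

*(ii) For every sequence $x$ in $\mathbb B$, the matrix $v=\gamma(I-\Pi)x_1$ satisfies $\Pi v=0$, $\|v\|\le\gamma\rho$ and $\|\hat g+Hx_0-v\|\le\Phi(x)$.*

*Proof.* (i) If $\hat g=0$, take $x^\star=0$. Otherwise, write $\hat g=g_{\rm lo}+g_{\rm hi}$, where the two parts lie in the spectral subspaces of $H$ for eigenvalues of absolute value at most $\gamma$ and larger than $\gamma$, respectively. Define
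$$
x_0^\star=-H^{-1}g_{\rm hi},\qquad x_j^\star=\gamma^{-j}H^{j-1}g_{\rm lo}\quad(j\ge1),
$$
with the inverse taken on the second subspace. Each term has norm at most $\|\hat g\|/\gamma=\rho$. Substitution shows that all residuals vanish.

(ii) The first two properties are immediate. For $j\ge1$,
$$
4\gamma\|\Pi x_j\|\le\|\Pi Hx_j\|\le\gamma\|\Pi x_{j+1}\|+\|R_j(x)\|.
$$
Iterating and using $\|x_j\|\le\rho$ gives $\gamma\|\Pi x_1\|\le\sum_{j\ge1}4^{-j}\|R_j(x)\|$. The claim follows because $\hat g+Hx_0-v=R_0(x)+\gamma\Pi x_1$. $\square$

### B.2 Theoretical Analysis for Algorithm 2

Given $Z$ and $\hat g$, define
$$
d=\|\hat g-\nabla f(Z)\|,\qquad\beta=2\kappa\rho+d,\qquad\Gamma=\sigma+L\rho+d+2\|\hat g\|.
$$
By (3),
$$
b(x):=\nabla f(Z+x)-\hat g-Hx\quad\text{satisfies}\quad\|b(x)\|\le\beta\qquad(x\in\mathbb B).\tag{12}
$$

**Lemma B.4 (Residual of the averaged chain).** *We have $\mathbb E[\Phi(\bar x)\mid Z,\hat g]\le6\beta+20\Gamma/\sqrt T$.*

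*Proof.* All expectations in this proof are conditional on $Z,\hat g$. Write $\mathbb E_t$ when we also condition on the steps before step $t$.

For $x\in\mathbb B$, the estimate $D(x;\xi)$ has mean $Hx+b(x)$ and root mean square at most $\sigma+L\rho+d$. Since $\gamma\rho\le\Gamma/2$ and $\pi_{j-1}=4\pi_j$ for $j\ge1$,
$$
\mathbb E_tP_j^t=\pi_j\big[R_j(x^t)+b(x_j^t)\big],\qquad
\mathbb E\|P_j^t\|^2\le\pi_j\Gamma^2,\qquad
\mathbb E\|Q_j^t\|^2\le2\pi_j\Gamma^2.\tag{13}
$$
Also $\sum_j\sqrt{\pi_j}=\sqrt3$, so all the sums below converge absolutely.

**Regret of one block.** Suppose that $z^t$ takes adaptive steps along $-G^t$. Put $S_t=\sum_{s\le t}\|G^s\|^2$ and $a_t=\rho/\sqrt{S_t}$, and omit the initial steps with $S_t=0$. For $z\in\mathbb B$, nonexpansiveness of the projection gives
$$
\langle G^t,z^t-z\rangle\le\frac{\|z^t-z\|^2-\|z^{t+1}-z\|^2}{2a_t}+\frac{a_t}2\|G^t\|^2.
$$
The $a_t$ are nonincreasing, $\mathbb B$ has diameter $2\rho$, and $\sum_t\|G^t\|^2/\sqrt{S_t}\le2\sqrt{S_T}$. Hence, on every sample path,
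$$
\sum_t\langle G^t,z^t-z\rangle\le3\rho\sqrt{S_T}\qquad\text{for all }z\in\mathbb B.\tag{14}
$$

**Primal blocks.** Let $\Psi_t=\sum_j\pi_j\langle y_j^t,R_j(x^t)\rangle$, and take $x^\star$ from Lemma B.3. Since $H$ is self-adjoint and $R_j(x^\star)=0$,
$$
\begin{aligned}
\mathbb E_t\sum_j\langle Q_j^t,x_j^t-x_j^\star\rangle
&=\sum_j\pi_j\Big[\langle Hy_j^t+b(y_j^t),x_j^t-x_j^\star\rangle-\gamma\langle y_j^t,x_{j+1}^t-x_{j+1}^\star\rangle\Big]\\
&\ge\Psi_t-2\rho\beta.
\end{aligned}
$$
Sum (14) over the primal blocks, and use (13) and Jensen's inequality. This gives
$$
\sum_t\mathbb E\Psi_t\le2\rho\beta T+3\rho\Gamma\sqrt{6T}.\tag{15}
$$

**Dual blocks.** Apply (14) with $G^t=-P_j^t$ and maximize over $z$:
$$
\rho\Big\|\sum_tP_j^t\Big\|\le\sum_t\langle P_j^t,y_j^t\rangle+3\rho\Big(\sum_t\|P_j^t\|^2\Big)^{1/2}.
$$
By (13), $\mathbb E_t\sum_j\langle P_j^t,y_j^t\rangle\le\Psi_t+\rho\beta$. Summing over $j$ and using (15), we obtain
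$$
\sum_j\mathbb E\Big\|\sum_tP_j^t\Big\|\le3\beta T+3(\sqrt6+\sqrt3)\Gamma\sqrt T.\tag{16}
$$

**Residuals.** The martingale sum $\sum_t(P_j^t-\mathbb E_tP_j^t)$ has expected norm at most $\Gamma\sqrt{T\pi_j}$. Since $R_j$ is affine, (13) gives
$$
T\pi_j\,\mathbb E\|R_j(\bar x)\|\le\mathbb E\Big\|\sum_tP_j^t\Big\|+\Gamma\sqrt{T\pi_j}+T\pi_j\beta.
$$
Sum over $j$ and apply (16):
$$
\tfrac34\,\mathbb E\Phi(\bar x)\le4\beta+(3\sqrt6+4\sqrt3)\Gamma/\sqrt T.
$$
The lemma follows from $3\sqrt6+4\sqrt3<15$. $\square$

**Proof of Theorem 4.1.** Put $W^+=Z+\bar x_0$, and define
$$
d'=\|\hat g'-\nabla f(W^+)\|,\qquad\tau=\Phi(\bar x)+\beta+d+d'.
$$
Lemma B.3(ii) and (12) supply $v$ with
$$
\Pi v=0,\qquad\|v\|\le\gamma\rho=\|\hat g\|,\qquad\|\nabla f(W^+)-v\|\le\Phi(\bar x)+\beta.\tag{17}
$$

If $W^+$ is accepted, Lemma B.2 applies at $W^+$ with this $v$ and $\tau$. The acceptance test also gives $\|\nabla f(W^+)\|\le2\|\hat g\|+d'$.

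If $W^+$ is rejected, then (17) gives
$$
2\|\hat g\|<\|\hat g'\|\le\|\hat g\|+\Phi(\bar x)+\beta+d'.
$$
Thus $\|\nabla f(Z)\|\le\|\hat g\|+d\le\tau$, and Lemma B.2 applies at $Z$ with $v=0$.

In both cases,
$$
\|\nabla f(\widehat W)\|\le2\|\hat g\|+d+d',\tag{18}
$$
$$
s_\rho(\widehat W)\le\sqrt r\,(9\|\hat g\|+d+d')+6\sqrt{L\rho\tau}+16\rho\sqrt{L\kappa}.\tag{19}
$$
Both $\mathbb Ed$ and $\mathbb Ed'$ are at most $\sigma/\sqrt T\le\varepsilon_T$. Lemma B.1 then gives $\mathbb E\|\hat g\|\le20\varepsilon_T$, so (18) proves (6).

By Lemma B.4, $\mathbb E\tau\lesssim\kappa\rho+(\sigma+L\rho+\varepsilon_T)/\sqrt T$. Jensen's inequality yields
$$
\mathbb E\sqrt{L\rho\tau}\lesssim\rho\sqrt{L\kappa}+\frac{\sqrt{L\rho(\sigma+L\rho)}}{T^{1/4}}+\frac{\sqrt{L\rho\,\varepsilon_T}}{T^{1/4}}.
$$
The last term is at most $\varepsilon_T+L\rho/\sqrt T$. Hence (19) proves (7) with the second entry of the minimum. The first entry follows from (2) and (6). $\square$

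### B.3 Proof of Theorem 4.2

**Proof of (i).** Set
$$
\varepsilon=\min\Big\{L\rho,\Big(\frac{L\rho\sigma}{2\sqrt N}\Big)^{1/2}\Big\},\qquad\lambda=\frac\varepsilon\rho\le L,\qquad a=\frac\varepsilon L.
$$
Consider the two instances
$$
\ell(W;\xi)=\tfrac\lambda2W_{11}^2-\xi W_{11},\qquad\xi\sim\mathcal N(\pm\lambda a,\sigma^2).
$$
Both satisfy Assumptions 2.2 and 2.3. Their initial gap is $\lambda a^2/2\le\varepsilon^2/(2L)\le\rho\sigma/(4\sqrt N)$.

Up to a constant, $F_\rho(Y)=\frac\lambda2(|Y_{11}\mp a|+\rho)^2$. Unless $Y_{11}=\pm a$, every subgradient at $Y$ has nuclear norm at least $\lambda\rho=\varepsilon$. Therefore
$$
s_\rho(W)\ge\min\{\varepsilon,L|W_{11}\mp a|\}.
$$

Reveal $N$ samples to the algorithm in advance, which can only help it. Since $\lambda a\le\sigma/(2\sqrt N)$, the two sample laws have Kullback–Leibler divergence $2N\lambda^2a^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
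$$
\Pr\nolimits_+(\widehat W_{11}\le0)+\Pr\nolimits_-(\widehat W_{11}>0)\ge\tfrac12.
$$
On one of the instances, $s_\rho(\widehat W)\ge\varepsilon$ with probability at least $1/4$. The claim follows from $4\sqrt2<6$.

**Proof of (ii).** *The instance.* Fix a smooth function $\chi\ge0$ on $\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1/64,\infty)$. The first three derivatives of $z\mapsto\chi(\|z\|^2)$ have operator norms at most some $K\ge1$ that does not depend on the dimension. For a unit vector $u\in\mathbb R^m$, put
$$
\lambda=\frac{\sqrt{L\kappa}}2,\qquad h=\frac{\kappa\rho^2}{16K},\qquad
\psi(x)=h\,\chi(\|x/\rho-u\|^2),\qquad\varphi(x)=\frac\lambda2\|x\|^2+\psi(x).
$$
Let $\ell(W;\xi)=f(W)=\varphi(We_1)$. The bump $\psi$ is supported in $\{\|x-\rho u\|\le\rho/8\}$, and
$$
\|\nabla\psi\|\le\frac{\kappa\rho}{16}\le\frac{\lambda\rho}8,\qquad
\|\nabla^2\psi\|_{\rm op}\le\frac\kappa{16},\qquad
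\|\nabla^3\psi\|_{\rm op}\le\frac\kappa{16\rho}.
$$
Gradients of $f$ are supported on the first column, where the nuclear and Euclidean norms agree. The stated smoothness properties follow. Also $f\ge0=f(0)$.

*A nearly stationary point reveals the direction of the bump.* Let
$$
\varepsilon=\min\Big\{\frac{\lambda\rho}4,\frac{Lh}{12\lambda\rho}\Big\}=\frac{\rho\sqrt{L\kappa}}{96K}.
$$
We claim that, with $x=We_1$,
$$
s_\rho(W)<\varepsilon\quad\Longrightarrow\quad\langle x,u\rangle<-\|x\|/5.\tag{20}
$$
By (1), the hypothesis gives $y,g\in\mathbb R^m$ with $L\|x-y\|+\|g\|<\varepsilon$, where $g$ is a convex combination of gradients of $\varphi$ at maximizers $z$ over $\{\|z-y\|\le\rho\}$. These maximizers are of two kinds.

- If $\psi(z)>0$, then $\|\nabla\varphi(z)-\lambda\rho u\|\le\lambda\rho/4$.
- If $\psi(z)=0$, then $\nabla\psi(z)=0$ and $z$ maximizes $\|z\|$ over the ball, because $\psi\ge0$.

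Since $\|g\|<\lambda\rho/4$, a maximizer of the second kind exists. Comparing its value with $\varphi(y+\rho u)$ gives
$$
\tfrac\lambda2(\|y\|+\rho)^2\ge\tfrac\lambda2(\|y\|-\rho)^2+h-\tfrac18\lambda\rho\|y\|.
$$
Thus $\|y\|\ge h/(3\lambda\rho)>4\|x-y\|$. Writing $\hat y=y/\|y\|$, the gradient at a maximizer of the second kind equals $\lambda(\|y\|+\rho)\hat y$.

Suppose that $\langle\hat y,u\rangle\ge-1/2$. Then the unit vector $e=(\hat y+u)/\|\hat y+u\|$ has inner product at least $1/2$ with both $\hat y$ and $u$. Gradients of both kinds therefore have inner product at least $\lambda\rho/4$ with $e$, contradicting $\|g\|<\lambda\rho/4$. Hence $\langle y,u\rangle<-\|y\|/2$. It follows that $\langle x,u\rangle<-\|y\|/4\le-\|x\|/5$, which proves (20).

*The bump stays hidden.* Fix the algorithm's internal randomness and run it on the quadratic obtained by deleting $\psi$. The resulting queries and output do not depend on $u$. Now draw $u$ uniformly from the unit sphere. For a fixed unit vector $e$, the spherical cap bound [22, Lemma 2.2] gives
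$$
\Pr(\langle e,u\rangle\ge1/5)\le\exp(-m/50).
$$
Every $x$ in the support of $\psi$ is nonzero and satisfies $\langle x,u\rangle\ge\frac79\|x\|$. So with probability at least $1-(N+1)\exp(-m/50)\ge1/2$, no query has its first column in that support, and the output violates the conclusion of (20).

On this event, the run on $f$ is identical to the run on the quadratic, and $s_\rho(\widehat W)\ge\varepsilon$. Averaging over the internal randomness shows that some fixed $u$ has $\mathbb Es_\rho(\widehat W)\ge\varepsilon/2$. We may take $c_0=1/(192K)$. $\square$

### B.4 Proof of Proposition 4.4

Here $0\in\partial F_\rho(0)$, and $|F_\rho'(y)|=L(|y|+\rho)$ for $y\ne0$. Hence $s_\rho(x)=L|x|=|f'(x)|$. MoMuSAM starts from $M_0=0$ and updates
$$
M_t=\mu M_{t-1}+(1-\mu)L(W_{t-1}+\rho\operatorname{sgn}M_{t-1}),\qquad W_t=W_{t-1}-\eta O_t,
$$
where $O_t\in\{-1,1\}$ equals $\operatorname{sgn}M_t$ whenever $M_t\ne0$.

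If $\eta\ge\rho$, then $|W_t|+|W_{t+1}|\ge\rho$ for all $t$. Together with $W_0=\rho$, this bounds the average of $|W_t|$ below by $\rho/2$.

Now let $\eta<\rho$. Divide $\{0,\dots,T-1\}$ into blocks, starting a new block whenever $|W_t|\ge\rho$. A block of length one has $|W_t|\ge\rho$. Consider a block of length $k\ge2$ starting at $s$, and assume by symmetry that $W_s\ge\rho$.

Then $W_{s+1}=W_s-\eta>0$ and $M_{s+1}\ge0$, so $M_{s+2}>0$. Positive momentum stays positive as long as the iterate exceeds $-\rho$. Thus $W_{s+i}=W_s-i\eta$ throughout the block, which forces
$$
k<2\rho/\eta+2\le6\big(\lfloor\rho/(2\eta)\rfloor+1\big).
$$
Every index $i\le\rho/(2\eta)$ in the block has $W_{s+i}\ge\rho/2$. At least one sixth of each block therefore satisfies $|W_t|\ge\rho/2$, and the average of $|W_t|$ is at least $\rho/12$. $\square$
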